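# The Pre-Log of Non-Coherent Block-Fading Massive Random Access Is Attained by Slotted ALOHA Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In massive machine-type communications, a base station must identify $k$ active devices out of $\ell$ and decode their messages without channel state information. This paper considers Rayleigh block fading with a fixed coherence time $T\ge2$ and a fixed number $M$ of receive antennas. Each single-antenna device has $J\ge1$ messages and average power $P$, and there is no feedback. The minimum number of channel-uses, over all codes and decoders, is determined to first order whenever $kP\to\infty$ and $\log(\ell J)$ grows faster than $\log(2k)\log(kP)$. It equals $Tk\log(\ell J)/(F\log(kP))$. Here $F$ is the largest value of $\mathbb E[\min(V,M)(T-V)_+]$, and $V$ counts the active devices in a pool whose size is optimized. Slotted ALOHA signaling with joint decoding attains this limit. Unlike in the Gaussian many-access channel, random activity therefore reduces the pre-log. For $T=2$, $k\to\infty$ and $k=o(\ell)$, the sum rate is asymptotically $1/e$ of the scheduled sum rate, for every $M$. The converse rests on an inequality for randomly ordered closure systems, applied at each resolution of the received signal.

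## I. Introduction

A network of low-power sensors contains far more devices than are transmitting at any moment. The active devices do not know one another, and the base station (BS) knows neither their identities nor their channels. When devices hop in frequency, each channel realization lasts only a few symbols. A basic question is how many channel-uses are then needed for random access, and which signals should be sent.

For the Gaussian many-access channel (MnAC), Chen *et al.* [1] showed that random activity costs an additive identification overhead and leaves the pre-log unchanged. Robin and Erkip [2] bounded the corresponding quantities under Rayleigh fading in terms of single-user capacity. In [3] they studied fast fading with random on-off preambles and a one-bit energy detector. For $k=\Theta(1)$ they obtained the identification cost $k\log\ell/C$, where $C$ is optimized over the detector threshold and the binomial law of the number of simultaneous transmitters. On-off signaling is an assumption in that work. This raises the question of whether some other signaling can avoid the fluctuations in that number.

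For a known set of transmitters, the high-SNR behavior is well understood. Fast fading permits only double-logarithmic growth of capacity [4]. With coherence time $T$, $k$ transmit antennas and $M$ receive antennas, the pre-log per block is $v^*(T-v^*)$, where $v^*=\min(k,M,\lfloor T/2\rfloor)$ [5]. Separate users attain it by scheduling exactly $v^*$ of them in each block; see [6]–[9] for the non-coherent multiple-access channel. Such a schedule is unavailable in random access. Nor can all users simply transmit, since the rate of scaled inputs saturates when more than $T$ users are always on [10]. Villacrés *et al.* [11] gave conditions for bounded and for unbounded capacity of fast-fading networks with random activity, using bursty signaling for the latter.

The classical remedy is slotted ALOHA [12], possibly with multipacket reception [13]. Its $1/e$ loss is known for collision models [14] and for packet-by-packet coding [15]; see also [16] for an information-theoretic treatment. The loss can be reduced by cancelling interference across slots [17] or by coding for the Gaussian channel [18]. To our knowledge, it was not known whether such a loss is unavoidable on a non-coherent fading channel. Power layering, superimposed pilots and alignment of users in common subspaces are all candidates for removing it.

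In this paper we show that none of them improves the pre-log. Throughout, $T\ge2$ and $M$ are fixed and there is no feedback. Our contributions are the following.

- We determine the minimum number of channel-uses to first order, over all codes and decoders, when $kP\to\infty$ and $\log(\ell J)\gg\log(2k)\log(kP)$ (Theorem 1). The formula reduces to that of [5] when $k=\ell$. On-off signaling at the block level attains it.
- We deduce the minimum user identification cost for $k=\Theta(1)$ when $P\to\infty$ and $\log P=o(\log\ell)$. We also deduce the message-length capacity at every fixed power for $k=\Theta(\ell^\alpha)$, $0<\alpha<1$, and blocklength $n\gg k\log k$.
- We develop a converse that uses the independence of the users. A bound that lets the users cooperate cannot go below the pre-log of [5], and so cannot detect the loss.

Section II gives the model. Section III proves the main theorem, and Section IV evaluates it. Section V concludes.

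## II. System Model

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbol $\preceq$ denotes the positive semidefinite order.

### A. Network model

There are $\ell$ single-antenna users. The active set $\mathcal A$ is a uniformly random $k$-subset of $[\ell]$, where $1\le k\le\ell$ is known. Each active user independently picks one of $J$ equally likely messages. The case $J=1$ is active device identification.

Each of the $L=\ell J$ user–message pairs has a codeword in $\mathbb C^n$ of energy at most $nP$. The $n=bT$ channel-uses form $b$ blocks. In block $t$ the BS receives

$$
Y_t=\sum_{i\in\mathcal A}x_{i,t}\,g_{i,t}+W_t\in\mathbb C^{T\times M}. \tag{1}
$$

Here $x_{i,t}\in\mathbb C^T$ is the $t$-th segment of the codeword sent by user $i$, and $g_{i,t}\in\mathbb C^{1\times M}$ is its fading vector. All entries of the $g_{i,t}$ and $W_t$ are independent $\mathcal{CN}(0,1)$ variables, unknown to every terminal. The total SNR is $\rho=kP$. For $T=M=1$, (1) is the channel of [3] before energy detection.

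### B. Problem formulation

Let $\mathcal W$ be the set of the $k$ transmitted user–message pairs.

**Definition 1 (Decoding errors).** A decoder maps $(Y_1,\dots,Y_b)$ to a set $\hat{\mathcal W}$ of $k$ pairs. Its error probability is $P_e=\mathbb P(\hat{\mathcal W}\ne\mathcal W)$. Its misdetection rate is $P_{\rm md}=\mathbb E|\mathcal W\setminus\hat{\mathcal W}|/k\le P_e$.

**Definition 2 (Minimum access cost).** Along a sequence of parameters $(\ell,k,J,P)$, the minimum access cost is $n^*$ if the following holds for every $\epsilon\in(0,1)$. Some codes with $\lceil(1+\epsilon)n^*/T\rceil$ blocks have $P_e\to0$, and all codes with $n\le(1-\epsilon)n^*$ have $\liminf P_e>0$.

For $J=1$ this is the minimum user identification cost of [1], [3].

### C. ALOHA model for on-off signaling

Suppose that a pool of $w$ users is allowed to transmit in a block. The number of transmitters then has the hypergeometric law of $V_w=|\mathcal A\cap[w]|$. Define

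$$
f(v)=\min(v,M)\,(T-v)_+,\qquad F(\ell,k)=\max_{0\le w\le\ell}\mathbb E f(V_w). \tag{2}
$$

Thus $F$ is the best throughput of a slotted ALOHA system in which a slot with $v$ transmitters is worth $f(v)$. Its limiting forms are

$$
F(\infty,k)=\max_{0\le q\le1}\mathbb Ef(\mathrm{Bin}(k,q)),
$$

$$
\Phi(p)=\max_{w\in\mathbb N}\mathbb Ef(\mathrm{Bin}(w,p))\quad(0<p\le1),\qquad
\Phi(0)=\max_{\lambda>0}\mathbb Ef(\mathrm{Poi}(\lambda)).
$$

**Lemma 1.** *We have $1/4\le F(\ell,k)\le MT$, and every maximizer in (2) has load $\lambda=wk/\ell\in[1/(4T),16MT]$. If $k$ is fixed and $\ell\to\infty$, then $F(\ell,k)\to F(\infty,k)$. If $k\to\infty$ and $k/\ell\to p$, then $F(\ell,k)\to\Phi(p)$. The function $\Phi$ is continuous on $[0,1]$.*

*Proof.* We have $f\le MT$ and $f(1)\ge1$. For $w=\lceil\ell/(2k)\rceil$,

$$
\mathbb P(V_w=1)\ge\mathbb EV_w-\mathbb E[V_w(V_w-1)]\ge\frac{wk}{\ell}\Big(1-\frac{(w-1)k}{\ell}\Big)\ge\frac14 .
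$$

Since $f(v)\le Tv$, a maximizer has $\lambda\ge1/(4T)$. If $\lambda\ge2T$, then $\mathrm{Var}(V_w)\le\lambda$ and Chebyshev's inequality give $\mathbb Ef(V_w)\le4MT/\lambda$. Hence $\lambda\le16MT$.

In either limit, the bounded load ensures that the maximizing laws converge along subsequences to laws in the stated binomial or Poisson family. Conversely, each law in that family is a limit of laws of $V_w$. This proves convergence.

Finally, let $p_j\to p$. Choose $k_j\ge j$ and $\ell_j$ with $|k_j/\ell_j-p_j|<1/j$ and $|F(\ell_j,k_j)-\Phi(p_j)|<1/j$. The convergence just proved gives $\Phi(p_j)\to\Phi(p)$. ∎

## III. Minimum Access Cost

We first express the information carried by one block as an entropy. We then prove two combinatorial inequalities and use them to bound this entropy for arbitrary independent inputs. The coding theorem follows.

### A. Equivalent channel model

Let $X$ be a random matrix with $T$ rows and finite second moment. Its columns are the signals sent in one block. With independent standard complex Gaussian matrices $G$ and $W$, each having $M$ columns, put

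$$
\mathcal I(X)=I(X;XG+W),\qquad \psi(X)=\log\det(\mathbf I+XX^*).
$$

The value $\mathcal I(X)$ depends only on the law of $XX^*$. Let $\lfloor S\rfloor$ round down the real and imaginary parts of a $T\times M$ matrix $S$. In this subsection $C$ denotes constants depending only on $T$ and $M$.

The maximum-entropy bound and Jensen's inequality give

$$
H(\lfloor S\rfloor)\le TM\log(1+\mathbb E\|S\|^2)+C,\qquad \mathbb E\psi(X)\le T\log(1+\mathbb E\|X\|^2). \tag{3}
$$

For $S=XG$ we have $\mathcal I(X)=I(S;S+W)-M\,\mathbb E\psi(X)$. Moreover $I(S;S+W\mid\lfloor S\rfloor)\le C$, and $H(\lfloor S\rfloor\mid S+W)\le H(\lfloor S\rfloor-\lfloor S+W\rfloor)\le C$. Therefore

$$
\big|\,\mathcal I(X)-H(\lfloor XG\rfloor)+M\,\mathbb E\psi(X)\,\big|\le C. \tag{4}
$$

Columns that are weak or rare can be discarded. Suppose that $XX^*=X'X'^*+X''X''^*$ and $\mathbb E\|X\|^2\le\rho$. Suppose also that $\mathbb E[\|X''\|^2;\mathcal E^c]\le a$ for some event $\mathcal E$ of probability at most $\delta$. Then

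$$
\mathcal I(X)\le\mathcal I(X')+\delta TM\log(1+\rho)+TM\log(1+a)+C. \tag{5}
$$

To see this, use (4), $\psi(X)\ge\psi(X')$ and $H(\lfloor S'+S''\rfloor)\le H(\lfloor S'\rfloor)+H(\lfloor S''\rfloor)+C$. Then apply (3) to $S''=X''G''$ separately on $\mathcal E$ and on $\mathcal E^c$.

### B. Inequalities for randomly ordered users

In this subsection there are $m$ users. They are put in uniformly random order, and $\mathcal A$ consists of the first $k$. Define

$$
\phi_r(w)=\mathbb E[\min(V_w,M);\,V_w\le r],\qquad\text{so that}\qquad\sum_{r=1}^{T-1}\phi_r(w)=\mathbb Ef(V_w).
$$

**Lemma 2.** *If $m\ge w_1\ge\dots\ge w_{T-1}\ge0$, then $\sum_{r=1}^{T-1}\phi_r(w_r)\le F(m,k)$.*

*Proof.* For $w<m$, let $\pi_w(i)\propto\binom{k-1}{i}\binom{m-k}{w-i}$ be the law of $V_w$ given $w+1\in\mathcal A$. Put $\mu_r=\min(M,r)$, and let $\bar\pi_w(r)$ be the average of $\pi_w(0),\dots,\pi_w(\mu_r-1)$. Then

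$$
\phi_r(w+1)-\phi_r(w)=\frac{k\mu_r}{m}\big(\bar\pi_w(r)-\pi_w(r)\big). \tag{6}
$$

We claim that if (6) is negative at $(r',w')$, then it is nonpositive at every $(r,w)$ with $r\le r'$ and $w\ge w'$.

Log-concavity of binomial coefficients gives $\pi_w(i)\pi_{w'}(r')\le\pi_w(r')\pi_{w'}(i)$ for $i<r'$. Since $\pi_{w'}(r')>\bar\pi_{w'}(r')\ge0$, averaging over $i<\mu_{r'}$ yields $\bar\pi_w(r')\le\pi_w(r')$.

Now take $r<r'$. If $\pi_w(i)\le\pi_w(r)$ for all $i<r$, the claim is immediate. Otherwise $\pi_w$, being unimodal, is nonincreasing from $r$ on. Indices $i$ with $\mu_r\le i<\mu_{r'}$ exist only if $\mu_r=r$, and they satisfy $\pi_w(i)\ge\pi_w(r')\ge\bar\pi_w(r')$. Removing them does not raise the average. Hence $\bar\pi_w(r)\le\bar\pi_w(r')\le\pi_w(r')\le\pi_w(r)$, which proves the claim.

Let $z_r$ be the least $w$ at which (6) is negative for some index $r'\ge r$, with $z_r=m$ if there is none. Then $z_r$ is nondecreasing in $r$. Also, $\phi_r$ is nondecreasing up to $z_r$ and nonincreasing afterwards.

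Put $w^*=\max_r\min(w_r,z_r)$. Because $w_r$ is nonincreasing and $z_r$ is nondecreasing, $w^*$ lies between $w_r$ and $z_r$ for every $r$. Thus $\sum_r\phi_r(w_r)\le\sum_r\phi_r(w^*)\le F(m,k)$. ∎

A *closure operator* on $[m]$ is a monotone, idempotent map on subsets with $\mathcal B\subseteq\mathrm{cl}\,\mathcal B$. An element $i$ of a closed set $\mathcal H$ is *extreme* if $i\notin\mathrm{cl}(\mathcal H\setminus\{i\})$. Every set with closure $\mathcal H$ contains all the extreme elements of $\mathcal H$.

Let $\mathrm{rk}$ be a nondecreasing function on closed sets, with values in $\{0,\dots,T\}$, such that

$$
\text{every }\mathcal B\text{ has a subset of size at most }\mathrm{rk}(\mathrm{cl}\,\mathcal B)\text{ with the same closure.} \tag{7}
$$

We do not assume the matroid exchange axiom, which fails for signals of unequal strength.

Put $R=\mathrm{rk}(\mathrm{cl}\,\mathcal A)$. For $r\ge\mathrm{rk}(\mathrm{cl}\,\emptyset)$, take the longest prefix of the random order whose closure has rank at most $r$, and let $\mathcal H_r$ be that closure. Let $\mathcal K_r$ be the set of non-extreme elements of $\mathcal H_r$, and put

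$$
a_r=|\mathcal A\setminus\mathcal K_r|.
$$

Both $\mathcal H_r$ and $\mathcal K_r$ grow with $r$. For $r\ge R$ we have $\mathcal A\subseteq\mathcal H_r$.

**Lemma 3.** *Under (7),*

$$
\mathbb E\sum_{r=R}^{T-1}\min(M,a_r)\le F(m,k).
$$

*Proof.* Put $w_r=m-|\mathcal K_r|$, with $w_r=m$ when $r<\mathrm{rk}(\mathrm{cl}\,\emptyset)$. This sequence is nonincreasing, and $\phi_0=0$. By Lemma 2, it suffices to show for each $r\ge\mathrm{rk}(\mathrm{cl}\,\emptyset)$ and each possible value $\mathcal H$ of $\mathcal H_r$ that

$$
\mathbb E\big[\min(M,a_r)\mathbf 1\{R\le r\}\mid\mathcal H_r=\mathcal H\big]\le\phi_r(w). \tag{8}
$$

Here $\mathcal U$ is the set of extreme elements of $\mathcal H$, $\mathcal K=\mathcal H\setminus\mathcal U$, and $w=m-|\mathcal K|$. By (7), $\nu=|\mathcal U|\le r$.

If $\mathcal H=[m]$, then $\mathrm{rk}([m])\le r$ and the conditioning event is certain. In that case $a_r$ has the law of $V_w$ and $w=\nu\le r$, so (8) holds.

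Otherwise, let $\tau_1<\dots<\tau_w$ be the positions of the users outside $\mathcal K$. We have $\mathcal H_r=\mathcal H$ exactly when both of the following hold.

1. The first $\nu$ users outside $\mathcal K$ form $\mathcal U$, and adding the next one to $\mathcal H$ raises the rank of the closure above $r$.
2. The users of $\mathcal K$ placed before $\tau_{\nu+1}$, together with $\mathcal U$, have closure $\mathcal H$.

On this event, $R\le r$ is equivalent to $\tau_{\nu+1}>k$. Hence

$$
\min(M,a_r)\mathbf 1\{R\le r\}=\sum_{s=1}^{\min(M,\nu)}\big(\mathbf 1\{\tau_s\le k\}-\mathbf 1\{\tau_{\nu+1}\le k\}\big). \tag{9}
$$

The order inside $\mathcal K$, the order outside $\mathcal K$, and the set $\{\tau_s\}$ are independent. Given $\mathcal H_r=\mathcal H$, the set $\{\tau_s\}$ is therefore a uniform $w$-subset of $[m]$ reweighted by $\beta(\tau_{\nu+1}-\nu-1)$. Here $\beta(a)$ is the probability that a uniform $a$-subset of $\mathcal K$, together with $\mathcal U$, has closure $\mathcal H$.

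The weight $\beta$ is nondecreasing. For $s\le\nu$, the probability $\mathbb P(\tau_s\le k\mid\tau_{\nu+1}=t)$ is nonincreasing in $t$. Chebyshev's association inequality gives

$$
\mathbb P(\tau_s\le k\mid\mathcal H_r=\mathcal H)\le\mathbb P(V_w\ge s). \tag{10}
$$

We next bound the growth of $\beta$. Put $d=\min(r-\nu,|\mathcal K|)$. By (7), a subset of $\mathcal K$ that generates $\mathcal H$ together with $\mathcal U$ contains one of size at most $d$ that also does. Deleting a random element of an $(a+1)$-subset shows that

$$
\beta(a)\ge\frac{a+1-d}{a+1}\,\beta(a+1).
$$

Thus $\beta(a')\binom ad\le\beta(a)\binom{a'}d$ whenever $a<a'$. By this likelihood-ratio ordering, replacing $\beta(a)$ by $\binom ad$ makes $\tau_{\nu+1}$ stochastically larger. Its law becomes

$$
\mathbb P(\tau_{\nu+1}=t)\propto\binom{t-1}{\nu}\binom{t-1-\nu}{d}\binom{m-t}{w-\nu-1}\propto\binom{t-1}{\nu+d}\binom{m-t}{w-\nu-1}.
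$$

This is the law of the $(\nu+d+1)$-th smallest element of a uniform $(w+d)$-subset of $[m]$. Since $\nu+d\le r$,

$$
\mathbb P(\tau_{\nu+1}\le k\mid\mathcal H_r=\mathcal H)\ge\mathbb P(V_{w+d}>\nu+d)\ge\mathbb P(V_w>r). \tag{11}
$$

By (9)–(11), the left side of (8) is at most $\sum_{s=1}^{M}\mathbb P(s\le V_w\le r)=\phi_r(w)$. ∎

### C. Maximum rate of the equivalent channel

The next lemma is the core of the converse. We reveal the noiseless received signal one digit at a time. At each resolution, the signals of the non-extreme users lie in an ellipsoid that can be described cheaply using independent samples. Only the remaining users contribute information, and Lemma 3 bounds their number. We write $X_{\mathcal B}$ for the matrix with columns $x_i$, $i\in\mathcal B$.

**Lemma 4.** *Fix $1\le k\le m$ and $\epsilon>0$. Let $x_1,\dots,x_m\in\mathbb C^T$ be independent with arbitrary laws, and let $\mathcal A$ be an independent uniform $k$-subset of $[m]$. If $\mathbb E\|X_{\mathcal A}\|^2\le\rho$, then*

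$$
\mathcal I(X_{\mathcal A})\le(F(m,k)+\epsilon)\log(1+\rho)+C(m,T,M,\epsilon).
$$

*Proof.* Generate $\mathcal A$ from a random order as above. Let $G$ have rows $g_1,\dots,g_m$, let $G_{\mathcal B}$ consist of the rows in $\mathcal B$, and put $S=X_{\mathcal A}G_{\mathcal A}$. Fix a small $\eta>0$ and a large integer $\Delta$. At level $u=0,1,\dots$, put

$$
\sigma=\sigma_u=\Delta^u,\qquad Q_u=\lfloor S/\sigma_u\rfloor .
$$

Then $Q_{u+1}$ is a function of $Q_u$. Constants $C$ may depend on $m,T,M,\eta$. They do not depend on $\Delta$, $u$, $\rho$ or the input laws. Constants $C_\Delta$ may also depend on $\Delta$.

*Step 1: A closure operator at each level.* Put

$$
\Sigma_{\mathcal B}=\sigma^2\mathbf I+X_{\mathcal B}X_{\mathcal B}^*,\qquad\|x\|_{\mathcal B}^2=x^*\Sigma_{\mathcal B}^{-1}x.
$$

Note that $\|x\|_{\mathcal B}^2\le c$ if and only if $xx^*\preceq c\,\Sigma_{\mathcal B}$.

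Let $c_0=2^{T+m}$, $c_{j+1}=c_j(1+mc_j)$ and $\bar c=c_{m2^m}$. There are at most $m2^m$ numbers $\|x_i\|_{\mathcal B}^2$. So some interval $(c_j,c_{j+1}]$ with $j\le m2^m$ contains none of them. Take the least such $j$ and define

$$
\mathrm{cl}\,\mathcal B=\{i:\|x_i\|_{\mathcal B}^2\le c_j\}.
$$

This map is monotone and satisfies $\mathcal B\subseteq\mathrm{cl}\,\mathcal B$. Moreover,

$$
\Sigma_{\mathrm{cl}\,\mathcal B}\preceq(1+mc_j)\Sigma_{\mathcal B}. \tag{12}
$$

Thus $i\in\mathrm{cl}(\mathrm{cl}\,\mathcal B)$ implies $\|x_i\|_{\mathcal B}^2\le c_{j+1}$, and hence $i\in\mathrm{cl}\,\mathcal B$. So the map is idempotent.

Let $\mathrm{rk}\,\mathcal B$ be the number of singular values of $X_{\mathcal B}$ above $\sigma$. If these are $s_1,\dots,s_r$, the Cauchy–Binet formula gives

$$
\det\frac{\Sigma_{\mathcal B}}{\sigma^2}\le2^T\prod_{i\le r}\frac{s_i^2}{\sigma^2}\le2^T\sum_{\mathcal B'\subseteq\mathcal B,\,|\mathcal B'|=r}\det\frac{X_{\mathcal B'}^*X_{\mathcal B'}}{\sigma^2}\le c_0\max_{\mathcal B'\subseteq\mathcal B,\,|\mathcal B'|=r}\det\frac{\Sigma_{\mathcal B'}}{\sigma^2}.
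$$

For a maximizing $\mathcal B'$ and $i\in\mathcal B\setminus\mathcal B'$, we get $1+\|x_i\|_{\mathcal B'}^2=\det\Sigma_{\mathcal B'\cup\{i\}}/\det\Sigma_{\mathcal B'}\le c_0$. Hence $\mathrm{cl}\,\mathcal B'=\mathrm{cl}\,\mathcal B$, and (7) holds.

The operator does not depend on the random order. Apply Lemma 3 given $x_1,\dots,x_m$, and write $R=R_u$. We obtain

$$
D_u:=MR_u+\sum_{r=R_u}^{T-1}\min(M,a_r),\qquad \mathbb ED_u\le M\,\mathbb ER_u+F(m,k). \tag{13}
$$

*Step 2: Describing the non-extreme users.* Let $\Xi$ consist of $N$ independent copies of each $x_i$, independent of everything else. Let $\mathcal C(\mathcal B)$ be the set of labels of those copies $\xi$ with $\|\xi\|_{\mathcal B}^2\le\bar c$. Put

$$
\Gamma(\mathcal B)=\sigma^2\mathbf I+\sum_{\mathcal C(\mathcal B)}\xi\xi^*\preceq(1+mN\bar c)\,\Sigma_{\mathcal B}.
$$

Fix $\mathcal B$ and $i\notin\mathcal B$. Given $X_{\mathcal B}$, the vector $x_i$ and its copies are i.i.d. Among these $N+1$ vectors, keep those with $\|y\|_{\mathcal B}^2\le\bar c$. Let $\Omega$ be $\sigma^2\mathbf I$ plus the sum of $yy^*$ over the kept vectors.

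Call a kept vector exceptional if $yy^*\not\preceq\Omega-yy^*$, that is, if $y^*\Omega^{-1}y>1/2$. The numbers $y^*\Omega^{-1}y$ sum to at most $T$, so at most $2T$ vectors are exceptional. By symmetry, $x_i$ is exceptional with probability at most $2T/(N+1)$. This is a sampling argument of the kind used in [19], [20].

Call level $u$ *good* if $\|G\|^2\le N$ and $x_i$ is exceptional for no pair $(i,\mathcal B)$. Choose $N=N(m,T,M,\eta)$ so that each level is good with probability at least $1-\eta$. At a good level, taking $\mathcal B=\mathcal H_r\setminus\{i\}$ and using the monotonicity of $\Gamma$ gives

$$
x_ix_i^*\preceq\Gamma(\mathcal H_r)\preceq C\,\Sigma_{\mathcal H_r}\qquad(i\in\mathcal K_r). \tag{14}
$$

*Step 3: The entropy of one digit.* For each $\mathcal B\subseteq[m]$, round the orthogonal projector onto $\ker G_{\mathcal B}\subseteq\mathbb C^M$ to a fixed finite $1/\Delta$-net. Let $\Theta$ consist of these rounded projectors, $\mathcal A$ and $\Xi$. Since $\Xi$ is independent of $S$, we have $I(S;\Theta)\le C_\Delta$.

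Let $\omega_u$ record whether level $u$ is good, the rank $R$, and the sets $\mathcal K_r$ and $\mathcal C(\mathcal H_r)$ for $R\le r<T$. It takes at most $C$ values. The pair $(\Theta,\omega_u)$ determines the $a_r$, the matrices $\Gamma(\mathcal H_r)$, and $D_u$. We claim that

$$
\text{at a good level, given }(\Theta,\omega_u,Q_{u+1}),\ Q_u\text{ takes at most }C\Delta^{2D_u}\text{ values.} \tag{15}
$$

Fix a reference outcome with the given data, and mark its variables by $\circ$. For any other outcome with the same data, $Z=S-S^\circ$ satisfies $\|Z\|\le C\Delta\sigma$.

Set $\mathcal K_T=[m]$, so that $a_T=0$. For $s\in[M]$, let $r(s)$ be the least $r\in\{R,\dots,T\}$ with $a_r<s$. Since $a_r$ is nonincreasing, $\sum_sr(s)=D_u$.

The kernel of $G^\circ_{\mathcal A\setminus\mathcal K_{r(s)}}$ has dimension at least $M-s+1$. Choosing vectors in the order $s=M,\dots,1$, we obtain an orthonormal basis $e_1,\dots,e_M$ of $\mathbb C^M$ with $e_s$ in this kernel.

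If $r(s)=T$, put $E_s=\mathbb C^T$. If $r=r(s)<T$, let $E_s$ be the span of the left singular vectors of $X^\circ_{\mathcal H_r^\circ}$ with singular values above $\sigma$. In both cases $\dim E_s\le r(s)$.

Consider the second case. On $E_s^\perp$, the eigenvalues of $\Sigma^\circ_{\mathcal H_r^\circ}$ are at most $2\sigma^2$. So every $y$ with $yy^*\preceq C\Sigma^\circ_{\mathcal H_r^\circ}$ lies within $C\sigma$ of $E_s$. This applies to $x_i^\circ$ for $i\in\mathcal A\subseteq\mathcal H_r^\circ$. By (14) it also applies to $x_i$ for $i\in\mathcal K_r$, because the two outcomes share the matrix $\Gamma(\mathcal H_r)$.

Let $e'$ be the projection of $e_s$ onto $\ker G_{\mathcal A\setminus\mathcal K_r}$. The rounded projectors agree, so $\|e'-e_s\|\le2/\Delta$. We have

$$
Ze_s=\sum_{i\in\mathcal A\cap\mathcal K_r}x_i(g_ie')-\sum_{i\in\mathcal A}x_i^\circ(g_i^\circ e')+Z(e_s-e').
$$

The scalar coefficients are at most $\sqrt N$ in modulus, and the last term has norm at most $C\sigma$. Hence $Ze_s$ lies within $C\sigma$ of $E_s$.

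It follows that $Z$ lies within $C\sigma$ of the subspace $\{Z':Z'e_s\in E_s\text{ for all }s\}$. This subspace depends only on the reference outcome and has complex dimension at most $D_u$. Its ball of radius $C\Delta\sigma$ is covered by $C\Delta^{2D_u}$ balls of radius $\sigma$. This proves (15).

At any level, $Q_u$ takes at most $\Delta^{2TM}$ values given $Q_{u+1}$. Therefore

$$
H(Q_u\mid Q_{u+1},\Theta)\le C+2(\mathbb ED_u+\eta TM)\log\Delta. \tag{16}
$$

*Step 4: Summing over levels.* There are at most $T2^m$ levels at which some $X_{\mathcal B}$ has a singular value in $(\sigma_u,\sigma_{u+1}]$. At every other level, $X_{\mathrm{cl}\,\mathcal A}$ has $R_u$ singular values above $\Delta\sigma_u$. If $\Delta^2\ge2(1+m\bar c)$, then (12) shows that $X_{\mathcal A}$ has $R_u$ singular values above $\sigma_u$.

A singular value $s$ exceeds $\sigma_u$ at no more than $1+\log(1+s^2)/(2\log\Delta)$ levels. Hence

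$$
2\log\Delta\sum_uR_u\le\psi(X_{\mathcal A})+C_\Delta. \tag{17}
$$

Let $U$ be the least integer with $\Delta^{2U}\ge1+\rho$. Then $H(Q_U)\le C$ by (3). The chain rule over $u<U$, with (13), (16) and (17), gives

$$
H(Q_0)\le M\,\mathbb E\psi(X_{\mathcal A})+\Big(F(m,k)+\eta TM+\frac{C}{\log\Delta}\Big)\log(1+\rho)+C_\Delta.
$$

Choose $\eta$ small, then $\Delta$ large, and apply (4). ∎

The constant in Lemma 4 grows with the number of users. The next lemma removes this dependence.

**Lemma 5.** *Fix $p\in(0,1]$ and $\epsilon>0$. Let $X$ have any finite number of independent columns $x_i$, with $\mathbb P(x_i\ne0)\le p$ and $\mathbb E\|X\|^2\le\rho$. Then*

$$
\mathcal I(X)\le(\Phi(p)+\epsilon)\log(1+\rho)+C(p,T,M,\epsilon).
$$

*Proof.* Fix a small $\delta>0$. Form $X^\circ$ from an independent copy of $X$ by keeping each column independently with probability $\delta$ and setting the others to zero. Add the interference $X^\circ G^\circ$ to the output, with fresh fading $G^\circ$, and reveal $X^\circ$ to the receiver. Given $X^\circ$, this is the original channel with input

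$$
\tilde X=(\mathbf I+X^\circ X^{\circ*})^{-1/2}X.
$$

Independent interference cannot reduce the differential entropy of the output. So the mutual information falls by at most $M\,\mathbb E[\psi([X,X^\circ])-\psi(X)]$. Let $X_{-i}$ be $X$ without column $i$. Submodularity of the log-determinant gives

$$
\mathbb E[\psi([X,X^\circ])-\psi(X)]\le\sum_i\mathbb E[\psi([X_{-i},x_i^\circ])-\psi(X_{-i})]=\delta\sum_i\mathbb E[\psi(X)-\psi(X_{-i})]\le\delta\,\mathbb E\psi(X).
$$

By (3), the loss is at most $\delta TM\log(1+\rho)$.

We next use the leverage-score estimate of [20]. With $h(z)=z/(1+z)$,

$$
\delta\,\mathbb Eh(\|\tilde x_i\|^2)\le\mathbb Eh\big(x_i^{\circ*}(\mathbf I+X^\circ_{-i}X_{-i}^{\circ*})^{-1}x_i^\circ\big)=\mathbb E\big[x_i^{\circ*}(\mathbf I+X^\circ X^{\circ*})^{-1}x_i^\circ\big].
$$

The right side sums over $i$ to at most $T$, and $\min(1,z)\le2h(z)$. By Markov's inequality, with probability at least $1-\delta$,

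$$
\sum_i\mathbb E[\min(1,\|\tilde x_i\|^2)\mid X^\circ]\le\Lambda:=2T/\delta^2. \tag{18}
$$

Since $\|\tilde X\|\le\|X\|$, the other values of $X^\circ$ contribute at most $\delta TM\log(1+\rho)+C$, by (3) and (4).

Fix $X^\circ$ satisfying (18). Call a column *strong* if $\|\tilde x_i\|>1$. The other columns have total mean energy at most $\Lambda$. The probabilities $q_i$ of being strong satisfy $q_i\le p$ and $\sum_iq_i\le\Lambda$.

Put $\gamma=\min(p/2,\delta/\Lambda)$. Make each index with $q_i>\gamma$ a group by itself. Pack the rest greedily into groups whose $q_i$ sum to at most $2\gamma$, and to more than $\gamma$ except possibly for one group. There are at most $\Lambda/\gamma+1$ groups. The probability that some group contains two strong columns is at most $\gamma\Lambda\le\delta$.

Let $X'$ have one column per group, equal to the first strong column of the group, or to zero if there is none. By (5),

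$$
\mathcal I(\tilde X)\le\mathcal I(X')+\delta TM\log(1+\rho)+C(T,M,\delta).
$$

Pad $X'$ with zeros to a fixed number $m\ge\Lambda/\gamma+1$ of columns. These columns are independent, and each is nonzero with probability at most $p$. They can therefore be represented as $\beta_jy_j$, with all variables independent, $\beta_j\sim\mathrm{Bern}(p)$, and $\sum_j\mathbb E\|y_j\|^2\le\rho/p$.

Given $\kappa=\sum_j\beta_j$, the set $\{j:\beta_j=1\}$ is a uniform $\kappa$-subset. With $F(m,0)=0$, Lemma 4 gives

$$
\mathcal I(X')\le\log(m+1)+(\mathbb EF(m,\kappa)+\delta)\log(1+\rho/p)+C(m,T,M,\delta).
$$

By Lemma 1, $\mathbb EF(m,\kappa)\to\Phi(p)$ as $m\to\infty$. Choose $\delta$ small and then $m$ large. ∎

### D. Minimum access cost

**Theorem 1.** *Fix $T\ge2$ and $M\ge1$. Consider any sequence of parameters $(\ell,k,J,P)$ such that*

$$
kP\to\infty\qquad\text{and}\qquad\frac{\log(\ell J)}{\log(2k)\,\log(kP)}\to\infty. \tag{19}
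$$

*The minimum access cost of the channel (1) is*

$$
n^*=\frac{T\,k\log(\ell J)}{\log(kP)\,\displaystyle\max_{0\le w\le\ell}\mathbb E\big[\min(V_w,M)\,(T-V_w)_+\big]}. \tag{20}
$$

*Moreover, every sequence of codes with $n\le(1-\epsilon)n^*$ has $\liminf P_{\rm md}\ge\epsilon$.*

*Proof.* Write $F=F(\ell,k)$.

*Converse.* We show that every sequence of codes satisfies

$$
(1-P_{\rm md}-o(1))\,k\log L\le b\,(F+o(1))\log\rho. \tag{21}
$$

Since $F\ge1/4$, this gives the claim about $P_{\rm md}$, and hence the one about $P_e$.

A random subset of an $L$-set with mean size $z$ has entropy at most $z\log(eL/z)\le z\log L+1$. Thus, for any random set $\mathcal W'$ of pairs and any estimate $\hat{\mathcal W}$ of size $k$,

$$
H(\mathcal W'\mid\hat{\mathcal W})\le k\log2+1+\mathbb E|\mathcal W'\setminus\hat{\mathcal W}|\,\log L. \tag{22}
$$

The blocks are independent given the input. So the information carried by the output is at most $\sum_t\mathcal I(X_t)$, where $X_t$ is the input in block $t$. In each case below, $\sum_t\mathbb E\|X_t\|^2\le bT\rho$, and we sum the bounds for the blocks by Jensen's inequality. By passing to subsequences, it suffices to treat three cases.

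*Case 1: $\ell$ and $k$ are constant.* Give every user an independent message, whether it is active or not. Lemma 4 then applies to each block with $m=\ell$. Since $H(\mathcal W)\ge k\log(L/k)$, (22) yields (21).

*Case 2: $k$ is constant and $\ell\to\infty$.* Transmit $k$ independent uniform pairs instead, and let $\mathcal W'$ be the set they form. Then $H(\mathcal W')\ge k\log(L/k)$. The users are distinct with probability at least $1-k^2/\ell$, and conditioned on this event we have the original system. Hence $\mathbb E|\mathcal W'\setminus\hat{\mathcal W}|\le(P_{\rm md}+o(1))k$.

The columns of each $X_t$ are now i.i.d., so Lemma 4 applies with any fixed $m\ge k$. By Lemma 1, $F(m,k)$ and $F(\ell,k)$ have the same limit. Taking $m$ large gives (21).

*Case 3: $k\to\infty$ and $k/\ell\to p$.* Activate each user independently with probability $k'/\ell$, where $k'=k-k^{2/3}$. Let $\mathcal W'$ be the transmitted set, $\kappa$ its size, and $Y'$ the output. Then $H(\mathcal W')\ge k'\log(L/k')=(1-o(1))k\log L$. Both $\mathbb E(k-\kappa)_+$ and $\mathbb E[\kappa;\kappa>k]$ are $o(k)$.

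Let $\mathcal W''$ consist of $(k-\kappa)_+$ further users, chosen uniformly from the inactive ones, with uniform messages. Then $H(\mathcal W'')=o(k\log L)$. Given $(Y',\mathcal W'')$, one can add the signals of $\mathcal W''$ with fresh fading and run the decoder. Conditioned on $\kappa\le k$, this simulates the original system. By (22),

$$
H(\mathcal W'\mid Y')\le H(\mathcal W'')+H(\mathcal W'\mid\hat{\mathcal W})\le(P_{\rm md}+o(1))\,k\log L.
$$

Apply Lemma 5 to each block with parameter $\min(1,p+\delta)$, and let $\delta\downarrow0$. Lemma 1 then gives (21).

*Achievability.* Let $b=\lceil(1+\epsilon)n^*/T\rceil$. Let $w$ attain the maximum in (2), and put $\lambda=wk/\ell$.

For each block, draw an independent uniform pool of $w$ users. Every codeword of a user in the pool gets an independent $\mathcal{CN}(0,\rho'\mathbf I)$ segment in that block, where $\rho'=\rho/(2\lambda)$. All other segments are zero. By Lemma 1, $\rho'=\Theta(\rho)$.

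A codeword is on in each block with probability $\lambda/k$, and its mean energy is $nP/2$. By a Chernoff bound, its energy exceeds $nP$ with probability at most $e^{-cb/k}$, where $c=c(T)>0$. Replace such codewords by zero at the transmitters. By (19), $b/(k\log(2k))\to\infty$, so this changes the transmitted signal with probability $o(1)$. We may therefore analyze the unmodified codebook.

Let $p(Y_t\mid\hat{\mathcal W})$ be the output density when $\hat{\mathcal W}$ is sent. For nonempty $\mathcal S\subseteq\hat{\mathcal W}$, define

$$
\imath(\mathcal S)=\sum_{t=1}^b\imath_t,\qquad\imath_t=\log\frac{p(Y_t\mid\hat{\mathcal W})}{\mathbb E_{\mathcal S}\,p(Y_t\mid\hat{\mathcal W})}.
$$

Here $\mathbb E_{\mathcal S}$ averages over fresh Gaussian segments for the pairs in $\mathcal S$, with the output, the pools and all other segments fixed. We use the threshold decoder familiar from group testing [3], [21].

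> **Algorithm 1 (Threshold decoder).**
> 1. Accept a $k$-set $\hat{\mathcal W}$ if $\imath(\mathcal S)\ge(1+\epsilon/4)|\mathcal S|\log L$ for every nonempty $\mathcal S\subseteq\hat{\mathcal W}$.
> 2. If exactly one set is accepted, output it. Otherwise output an arbitrary $k$-set.

For a wrong candidate, take $\mathcal S=\hat{\mathcal W}\setminus\mathcal W$. Given the pools, its segments are independent of the output and of all other segments. Hence $\mathbb Ee^{\imath(\mathcal S)}=1$. There are at most $(kL)^s$ candidates with $|\mathcal S|=s$. By Markov's inequality, some wrong candidate is accepted with probability at most $\sum_{s\ge1}(kL^{-\epsilon/4})^s=o(1)$.

Now take $\hat{\mathcal W}=\mathcal W$ and $|\mathcal S|=s$. Condition on a pool containing $v$ active users, of which $j$ belong to $\mathcal S$. Put $\mu=\min(j,M)$ and $d=\mu(T-v)_+$. We claim that for $d\ge1$ and every $\eta>0$,

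$$
\mathbb P\big(\imath_t<(d-\eta)\log\rho\big)\to0. \tag{23}
$$

Project onto the orthogonal complement of the other $v-j$ signals. This gives $Y'=X'G'+W'$, where $X'$ is a $(T-v+j)\times j$ matrix of i.i.d. $\mathcal{CN}(0,\rho')$ entries. For small $\zeta>0$, let $\mathcal E$ be the event that both of the following hold:

- the $\mu$-th singular value of $Y'$ is at least $\rho^{1/2-\zeta}$;
- the component of $Y'$ orthogonal to the columns of $X'$ has norm at most $\rho^\zeta$.

The matrix $X'G'/\sqrt{\rho'}$ has a fixed law and has rank $\mu$ almost surely. Hence $\mathbb P(\mathcal E)\to1$.

Let $\mathbb Q$ be the law in which the $j$ segments are replaced by independent copies while the output is kept. Then $d\mathbb P/d\mathbb Q=e^{\imath_t}$. Under $\mathbb Q$, the orthogonal complement of the columns of $X'$ can be generated as the span of an independent standard Gaussian matrix $B$ with $T-v$ columns.

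On $\mathcal E$, each of the $\mu$ leading left singular vectors $y$ of $Y'$ satisfies $\|B^*y\|\le\|B\|\rho^{2\zeta-1/2}$. Together, the vectors $B^*y$ consist of $d$ independent $\mathcal{CN}(0,1)$ entries. Therefore

$$
\mathbb Q(\mathcal E)\le\mathbb Q(\|B\|>\rho^\zeta)+C\rho^{-d(1-6\zeta)}=O(\rho^{-d(1-6\zeta)}).
$$

The bound $\mathbb P(\imath_t<z)\le\mathbb P(\mathcal E^c)+e^z\mathbb Q(\mathcal E)$ proves (23) when $6d\zeta<\eta$.

Choose $\theta>0$ such that $e^{-\theta d}<1-(1-\epsilon/4)\theta d$ for $1\le d\le MT$. Put $Z_t=\exp(-\theta\imath_t/\log\rho)$. Given the pool, $\mathbb Ee^{-\imath_t}\le1$, so $\mathbb EZ_t^2\le1$ for large $\rho$. By (23) and the Cauchy–Schwarz inequality, for large $\rho$,

$$
\mathbb E[Z_t\mid v,j]\le1-(1-\epsilon/4)\theta d.
$$

This also holds when $d=0$. It is uniform in $(v,j)$, because only finitely many pairs have $d\ge1$.

For $v\ge1$ we have $d\ge(j/v)f(v)$ and $\mathbb E[j\mid v]=vs/k$. Hence $\mathbb Ed\ge sF/k$, and $\mathbb EZ_t\le\exp(-(1-\epsilon/4)\theta sF/k)$. The blocks are independent, and $bF/k\ge(1+\epsilon)\log L/\log\rho$. Markov's inequality gives

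$$
\mathbb P\big(\imath(\mathcal S)<(1+\epsilon/4)s\log L\big)\le\exp\Big(-\frac{\theta\epsilon s\log L}{4\log\rho}\Big).
$$

There are at most $k^s$ sets $\mathcal S$ of size $s$. By (19), the sum of these probabilities over all nonempty $\mathcal S$ tends to zero. So the error probability averaged over codebooks vanishes, and some deterministic codebooks have $P_e\to0$. ∎

**Remark 1.** The converse (21) uses only $kP\to\infty$ and $\log(\ell J)/\log(2k)\to\infty$. It bounds the misdetection rate, so tolerating a small fraction of missed devices saves at most that fraction of the channel-uses, to first order.

**Remark 2.** Theorem 1 does not cover $T=1$, where $f\equiv0$. It also does not cover pure identification with $k=\Theta(\ell^\alpha)$, $\alpha>0$, where (19) fails. Algorithm 1 is an exhaustive search, and we give no rate of convergence in (20).

## IV. The Cost of Random Activity

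### A. Identification of a bounded number of devices

Theorem 1 with $J=1$, together with Lemma 1, gives a block-fading counterpart of [3, Theorem 1] with no restriction on the preambles or the receiver.

**Corollary 1.** *Fix $k$, $T\ge2$ and $M$. If $\ell,P\to\infty$ with $\log P=o(\log\ell)$, the minimum user identification cost is*

$$
n(\ell)=\frac{T\,k\log\ell}{\log P\,\max_q\mathbb E[\min(V,M)(T-V)_+]},\qquad V\sim\mathrm{Bin}(k,q).
$$

Thus an optimization over one sampling probability, which in [3] follows from the assumed preambles, here gives the optimum over all preambles.

### B. Many active devices at fixed power

When $k\to\infty$, the total SNR grows even if each device has fixed power. As in [1], the message-length capacity is the largest $\log J$, to first order, that is compatible with $P_e\to0$ in $n$ channel-uses.

**Corollary 2.** *Fix $P>0$, $T\ge2$ and $M$.*

*(a) If $k\to\infty$ and $\log\ell/\log^2k\to\infty$, the minimum user identification cost is*

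$$
n(\ell)=\frac{Tk\log\ell}{\Phi(0)\log k}.
$$

*(b) If $\ell\to\infty$, $k=\Theta(\ell^\alpha)$ with $0<\alpha<1$, and $n/(k\log k)\to\infty$, the message-length capacity is*

$$
\frac{\Phi(0)}{T}\cdot\frac nk\log k .
$$

*Proof.* In both parts $k/\ell\to0$, so $F\to\Phi(0)$, and $\log(kP)\sim\log k$. Part (a) is Theorem 1 with $J=1$. In part (b), a message length of order $(n/k)\log k$ grows faster than $\log^2k$. So (19) holds and $\log(\ell J)\sim\log J$. Solving (20) for $\log J$ gives the result. ∎

### C. Comparison with scheduled access

If the active users can be scheduled, the pre-log per block is $F(k,k)=v^*(T-v^*)$, which equals the cooperative value of [5]. Table I compares it, for large $k$, with the random access value $\Phi(0)$.

**Table I. Pre-log per block for $k\to\infty$ and $k=o(\ell)$.**

| Channel | Optimal load $\lambda$ | Random access | Scheduled access |
|---|---|---|---|
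| $T=2$, any $M$ | $1$ | $1/e$ | $1$ |
| $T=3$, $M=1$ | $\sqrt5-1$ | $(1+\sqrt5)e^{1-\sqrt5}\approx0.940$ | $2$ |
| $T=3$, $M\ge2$ | $\sqrt2$ | $(2+2\sqrt2)e^{-\sqrt2}\approx1.174$ | $2$ |
| large $T$, $M=1$ | $\log T+o(1)$ | $T-1-\log T+o(1)$ | $T-1$ |

The first three rows follow by differentiation. For the last row, take $V\sim\mathrm{Poi}(\lambda)$ and write

$$
\mathbb Ef(V)=T-\lambda-Te^{-\lambda}+\mathbb E(V-T)_+ .
$$

As $T\to\infty$, the last term is uniformly $o(1)$ for $\lambda\le T/2$, and larger loads give at most $T/2+o(1)$.

For $T=2$ we have $f(v)=\mathbf 1\{v=1\}$, and $F(\infty,k)=(1-1/k)^{k-1}$ is the classical slotted ALOHA throughput. Here it appears as a Shannon limit of a synchronous additive channel, with no collision rule assumed. With one antenna and long blocks, scheduled users lose one symbol per block to channel uncertainty, while randomly active users lose about $1+\log T$.

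## V. Conclusion

We have determined, to first order, the minimum number of channel-uses for identification and communication over the non-coherent block-fading MnAC without feedback. The result holds for fixed $T\ge2$ and $M$, when the total SNR and the information per device grow as in (19). The pre-log is the throughput of a slotted ALOHA system in which $v$ simultaneous transmitters earn $\min(v,M)(T-v)_+$, and no signaling scheme exceeds it. Efficient decoders that attain this limit, and sharp bounds at finite total SNR, remain open.
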